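# When Do More Copies of a Quantum State Have a Shorter Classical Description?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the quantum Kolmogorov complexities of $a$ and of $b>a$ copies of an individual pure state, using Vitányi's definition with classical programs and pure outputs. More copies can be simpler. Two copies can have one half, and three copies three quarters, of the complexity of one copy, and these ratios are asymptotically the least possible. Up to a logarithmic term, four copies are never simpler than one, and $b$ copies are never simpler than $a$ copies if $b\ge 2a+2$. For every fixed pair with $a<b\le 2a$ they can be simpler by a constant factor. The case $b=2a+1$ with $a\ge2$ remains open. The positive results follow from a dimension-free conversion of entangled descriptions into product descriptions, whose leading coefficient is optimal.

**Keywords.** Algorithmic information theory, quantum; classical descriptions; monotonicity; multiple copies; universal density matrix.

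## I. Introduction

Vitányi [1] describes a pure state $x$ by a classical program for an approximating pure state. The complexity $K(x)$ is the least sum of the program length and the negative log-fidelity of the approximation. It is natural to expect that an extra copy of $x$ can only add information. Indeed, the inequalities $K(x)<K(x\otimes x)$ and $K(x)\le K(x\otimes y)+O(1)$ appear without proof in [1, Sections III-E and III-G].

Both fail under the convention, adopted there, that the output of a program is pure. A good approximation to $x\otimes x$ may be entangled, and then half of it is not an admissible description of $x$. For example, the state $2^{-n/2}\sum_i|i\rangle|i\rangle$ has fidelity $2^{-n}$ with $x\otimes x$ for *every* $n$-qubit state $x$ with real amplitudes. We shall see that one copy of such a state can have complexity about $2n$.

How many further copies does it take before the complexity can no longer be lower? We show that their number must be roughly doubled.

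**Monotonicity:** For fixed $a<b$, consider the inequality

$$K(x^{\otimes a})\le K(x^{\otimes b})+O\big(\log(K(x^{\otimes b})+b)\big),\tag{1}$$

required for all pure states on any number of qubits. Our results are as follows.

| Range | Status of (1) | Reference |
|---|---|---|
| $b\ge 2a+2$ | true | Corollary 1 |
| $a<b\le 2a$ | false by a constant factor | Theorem 3 |
| $a=1,\ b=2$ | false, optimal factor $2$ | Theorems 1 and 2 |
| $a=1,\ b=3$ | false, optimal factor $4/3$ | Theorems 1 and 2 |

We do not decide the case $b=2a+1$ for $a\ge2$. There we show that (1) holds after multiplying its right-hand side by $1+1/b$.

**Product Descriptions:** The main tool converts a description of $b$ copies into a program for an approximation to one copy. For $b\ge2a+2$, repeating this approximation $a$ times costs no more than the original description, up to a logarithmic term. The conversion even applies to the mixture of all descriptions.

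**Related Work:** The complexity of copies has been studied for qubit descriptions [2], for circuit descriptions [3], and for $K$ in [1, Theorem 6]. The lower bounds for copies in [1], [2] concern the most complex state of a given dimension. They do not compare two tensor powers of one and the same state. Epstein [4] treats cloning in terms of algorithmic mutual information. We know of no earlier investigation of (1).

**Density Matrices:** The closest earlier results are those of Gács [5]. His complexity $Kg$ sums over all descriptions where $K$ takes the best one. He proved that $Kg\le K\le4Kg+2\log Kg$ up to additive constants, and that $K$ can reach $2n-2\log n$ on $n$ qubits. Up to logarithmic terms, we obtain

$$Kg(x^{\otimes a})\le K(x^{\otimes a})\le Kg(x^{\otimes(2a+2)}).$$

Concatenating programs gives $Kg(x^{\otimes4})\le4Kg(x)+O(1)$. So the case $a=1$ already strengthens his upper bound, apart from the size of the logarithmic term.

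**De Finetti Theorems:** These also replace entangled states by product states, and dimension-free versions are known [6]. They control an additive error that decreases with the number of copies. Here there may be just four copies, and the fidelities may be exponentially small.

## II. Description Model

Logarithms are binary and $N=2^n$. All complexities are conditional on $n$, the number of qubits in one copy.

As in [1, Remark 2] and [5], we use a classical universal prefix machine that prints amplitudes. A halting program $p$, of length $l(p)$, prints a nonzero vector with coordinates in $\mathbb Q+i\mathbb Q$. Its normalization $z_p$ is called *directly computable*. Allowing algebraic coordinates changes $K$ by a bounded amount. Kraft's inequality gives $\sum_p2^{-l(p)}\le1$.

**Definition 1.** For a pure state $\psi$, let $p$ range over the programs whose output lies in the same space as $\psi$. Put

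$$K(\psi)=\min_p\big\{l(p)+\lceil-\log|\langle z_p|\psi\rangle|^2\rceil\big\},$$

$$Kg(\psi)=-\log\langle\psi|\mu|\psi\rangle,\qquad \mu=\sum_p2^{-l(p)}|z_p\rangle\langle z_p|.$$

For real $s>0$, put

$$K_s(\psi)=\min_p\big\{l(p)-s\log|\langle z_p|\psi\rangle|^2\big\}.$$

The sum $\mu$ is the universal semi-density matrix of [5, Theorem 2]. Clearly $Kg\le K$, and $K$ differs from $K_1$ by at most one. For integer $a$, the quantity $K_a(x)$ is the cost of describing $x^{\otimes a}$ by repeating one output. Hence

$$K(x^{\otimes a})\le K_a(x)+O(\log(a+1)).\tag{2}$$

**Remark 1.** Purity of the output is essential. If mixed outputs are admitted, a program can discard copies and (1) becomes trivial.

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. For operators this is the Hilbert–Schmidt norm, and operator norms are named explicitly. The symmetric subspace of $(\mathbb C^N)^{\otimes j}$ is $\mathrm{Sym}^j$.

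## III. Classical Descriptions of Copies

### A. Short Lists

We first show that all $x$ for which $x^{\otimes b}$ has noticeable fidelity with a given state are correlated with members of a short list. The sampling lemma below is a form of the margin bound of learning theory. Its proof uses double sampling [7] and a perceptron cover as in [8].

**Lemma 1.** *Let $\nu$ be a finitely supported distribution on unit vectors. Let $t>0$ and $0<q,\gamma\le1$, and put $u=2/(q\gamma^2)$. There is a list of $O(u\log u)$ unit vectors such that every unit vector $x$ with*

$$\nu\{y:|\langle y|x\rangle|\ge t\}\ge q$$

*satisfies $|\langle y|x\rangle|>t-\gamma$ for some $y$ in the list.*

*Proof.* Let $L=\lceil Cu\log u\rceil$ for a large constant $C$, and suppose that no list of length $L$ works. Draw $y_1,\dots,y_{2L}$ independently from $\nu$. Let $\mathcal E$ be the event that some unit vector $x$ has

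- $|\langle y_j|x\rangle|\le t-\gamma$ for all $j\le L$, and
- $|\langle y_j|x\rangle|\ge t$ for at least $qL/2$ indices $j>L$.

Choose an $x$ for which the first half of the sample fails, and apply Chebyshev's inequality to the second half. This gives $\Pr(\mathcal E)\ge1/2$.

Given such an $x$, start with $w=0$. As long as $\operatorname{Re}\langle\omega y_j|x-w\rangle>\gamma/4$ for some $j$ and some $\omega\in\{\pm1,\pm i\}$, add $\gamma\omega y_j/4$ to $w$. Each step lowers $\|x-w\|^2$ by at least $\gamma^2/16$. After at most $16/\gamma^2$ steps we have $|\langle y_j|x-w\rangle|<\gamma/2$ for all $j$.

The final $w$ belongs to a set of at most $(8L+1)^{16/\gamma^2}$ vectors determined by the unordered sample. At least $qL/2$ indices satisfy $|\langle y_j|w\rangle|>t-\gamma/2$, and all of them lie in the second half.

Now swap each pair $y_j,y_{L+j}$ independently with probability $1/2$. This preserves the distribution of the sample. For a fixed $w$, the property just stated has probability at most $2^{-qL/2}$. Therefore

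$$\Pr(\mathcal E)\le(8L+1)^{16/\gamma^2}2^{-qL/2}<1/2$$

for large $C$, a contradiction. ∎

**Lemma 2.** *Let $b\ge2$ and $r\ge0$ be integers, let $\sigma$ be a density matrix on $(\mathbb C^N)^{\otimes b}$, and put*

$$X=\{x:\|x\|=1,\ \langle x^{\otimes b}|\sigma|x^{\otimes b}\rangle\ge2^{-r}\}.$$

*There are lists $Y_1,\dots,Y_{r+2}$ of directly computable states, with*

$$\log|Y_j|\le r-j+2j/b+O(\log(r+b)),\tag{3}$$

*such that for every $x\in X$ there are $j$ and $y\in Y_j$ with*

$$|\langle y|x\rangle|>(1-1/b)\,2^{-j/b}.\tag{4}$$

*If $\sigma$ has entries in $\mathbb Q+i\mathbb Q$, such lists can be computed from $\sigma,r,b$.*

*Proof.* Assume that $X$ is nonempty. Take $x_1,\dots,x_m\in X$ and a probability vector $\pi$, and put

$$\Omega=\sum_j\pi_j|x_j^{\otimes b}\rangle\langle x_j^{\otimes b}|.$$

Since $\operatorname{tr}\sigma\Omega\ge2^{-r}$, some eigenvalue of $\Omega$ is at least $2^{-r}$. The matrix $(\langle x_i|x_j\rangle^b\pi_j)_{i,j}$ has the same nonzero eigenvalues, and its spectral radius is at most its largest absolute row sum. Thus

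$$\max_i\sum_j\pi_j|\langle x_i|x_j\rangle|^b\ge2^{-r}.$$

This holds for every $\pi$. By the minimax theorem, there is a distribution $\nu$ on the $x_i$ with $\mathbf E_{y\sim\nu}|\langle y|x_j\rangle|^b\ge2^{-r}$ for all $j$. Taking the $x_j$ sufficiently dense in the compact set $X$, we get

$$\mathbf E_{y\sim\nu}|\langle y|x\rangle|^b\ge2^{-r-1}\qquad(x\in X).$$

Every $Z\in[0,1]$ satisfies

$$Z\le2^{-r-2}+\sum_{j=1}^{r+2}2^{1-j}\,\mathbf 1[Z\ge2^{-j}].$$

Hence for each $x\in X$ there is a $j$ with

$$\nu\{y:|\langle y|x\rangle|\ge2^{-j/b}\}\ge q_j:=\frac{2^{j-r-3}}{r+2}.$$

Lemma 1 with $q=q_j$, $t=2^{-j/b}$ and $\gamma=t/b$ gives lists satisfying (3) and (4).

Since (4) is strict and $X$ is compact, the members of the lists can be replaced by nearby directly computable states. For rational $\sigma$, correctness of candidate lists is a first-order statement about the reals, which is decidable by Tarski's theorem. Exhaustive search therefore finds correct lists of the stated sizes. ∎

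### B. Upper Bound on the Complexity of Fewer Copies

**Theorem 1 (Product Descriptions).** *Let $x$ be a pure $n$-qubit state, let $b\ge2$, and put $k=Kg(x^{\otimes b})$. For every $s>0$,*

$$K_s(x)\le\max\Big\{1,\frac{2s+2}{b}\Big\}\,\big(k+O(\log(k+b))\big).$$

*The implied constant depends only on the reference machine.*

*Proof.* We cannot run the search of Lemma 2 on the uncomputable matrix $\mu$. As in [5, Theorem 8], we specify a stage of its enumeration by the trace. We then keep only a dyadic piece of that stage, so that normalizing the piece repays the cost of specifying it.

Enumerate the programs with $bn$-qubit outputs and add their terms to $\mu$ one after another, interpolating linearly. This gives an increasing path $\mu(t)$ with $\operatorname{tr}\mu(t)=t$. For rational $t<\operatorname{tr}\mu$, the matrix $\mu(t)$ has entries in $\mathbb Q+i\mathbb Q$ and is computable from $t,n,b$.

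Put $\psi=x^{\otimes b}$ and $h=\lceil k\rceil+1$. Let $t$ be the largest multiple of $2^{-h}$ strictly below $\operatorname{tr}\mu$. Then $\operatorname{tr}(\mu-\mu(t))\le2^{-h}$, so $\langle\psi|\mu(t)|\psi\rangle\ge2^{-h}$.

The binary expansion of $t$ splits $[0,t]$ into at most $h$ dyadic intervals. One of them, say $[t_0,t_1]$ of length $2^{-e}$ with $e\le h$, contributes at least $2^{-h}/h$. The density matrix $\sigma=2^e(\mu(t_1)-\mu(t_0))$ then satisfies

$$\langle\psi|\sigma|\psi\rangle\ge2^{-r},\qquad r=h-e+\lceil\log h\rceil.$$

We can specify $\sigma,r,b$ in $e+O(\log(k+b))$ bits.

Take $j$ and $y\in Y_j$ from Lemma 2. Appending $j$ and the position of $y$ in $Y_j$ gives a program $p$ for $y$. By (3) and (4),

$$l(p)\le k-j+\frac{2j}{b}+O(\log(k+b)),\qquad-\log|\langle y|x\rangle|^2\le\frac{2j+4}{b}.$$

Consequently

$$K_s(x)\le k+\Big(\frac{2s+2}{b}-1\Big)j+\frac{4s}{b}+O(\log(k+b)).$$

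The theorem follows because $0<j\le k+O(\log(k+b))$. ∎

Combining this with (2) and $Kg\le K$ gives the following.

**Corollary 1 (Monotonicity).** *If $b\ge2a+2$, then (1) holds for every pure state, with a constant independent of $a,b,n$. It also holds with $Kg(x^{\otimes b})$ in place of $K(x^{\otimes b})$.*

### C. Sharpness

One family of states shows that the coefficient in Theorem 1 is optimal for every $s$ and $b$.

**Theorem 2 (Sharpness).** *For every sufficiently large even $n$ there is an $n$-qubit state $x$ with real amplitudes such that, for each fixed $s>0$ and $b\ge2$,*

$$K_s(x)=(s+1)n+O(\log n),\qquad K(x^{\otimes b})=bn/2+O(\log n).$$

Thus the complexities of one, two, three, four and five copies are, up to logarithmic terms,

$$2n,\quad n,\quad\tfrac32n,\quad2n,\quad\tfrac52n.$$

*Proof.* Following the idea of Gács's lower bound, we make $x$ orthogonal to the outputs of short programs and use randomness against the others. In addition, we keep $x$ close to a matrix of rank one.

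Put $S=\sqrt N$ and identify $\mathbb C^N$ with the $S\times S$ matrices. Choose $u\in\{\pm1\}^S$ uniformly, and let $M=(uu^T-I)/S$. For every matrix $Z$, the variable $\langle Z|M\rangle$ is a multilinear quadratic form in $u$ with second moment at most $2\|Z\|^2/N$. Bonami's inequality [9] says that, for $r\ge2$, the $L^r$ norm of such a form is at most $r-1$ times its $L^2$ norm. Hence

$$\Pr\big\{|\langle Z|M\rangle|>4r\sqrt{2/N}\big\}\le4^{-r}\qquad(\|Z\|\le1).\tag{5}$$

Let $P$ project onto the span of the symmetrized real and imaginary parts of the $n$-qubit outputs $z_p$ with $l(p)\le n-12$. Its rank is at most $2^{n-11}$, so $\mathbf E\|PM\|^2\le2^{-10}$. Thus $\|PM\|\le1/16$ with probability at least $3/4$.

The matrix $Y=(I-P)M$ is real and symmetric, and it is orthogonal to all these $z_p$. For longer programs, apply (5) with $Z=(I-P)z_p$ and $r=l(p)$. The failure probabilities sum to at most $2^{12-n}$. So we can fix $u$ such that

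$$\|Y-uu^T/S\|\le1/8,\qquad|\langle z_p|Y\rangle|\le4l(p)\sqrt{2/N}\quad\text{for all }p.$$

Put $x=Y/\|Y\|$.

A program with nonzero fidelity to $x$ has length greater than $n-12$. If its length is at most $(s+1)n$, its negative log-fidelity is at least $n-O(\log n)$. Hence $K_s(x)\ge(s+1)n-O(\log n)$. The closest standard basis vector gives $K_s(x)\le(s+1)n+O(1)$.

By the Hoffman–Wielandt inequality, $Y$ has an eigenvalue of at least $7/8$, and the squares of its other eigenvalues sum to at most $1/64$. So for $b\ge2$,

$$\operatorname{tr}Y^b\ge(7/8)^b-(1/8)^b\ge(3/4)^b.$$

The directly computable state

$$C_b=S^{-b/2}\sum_{i_1,\dots,i_b}|i_1i_2\rangle|i_2i_3\rangle\cdots|i_bi_1\rangle$$

therefore satisfies

$$\langle C_b|x^{\otimes b}\rangle=S^{-b/2}\,\frac{\operatorname{tr}Y^b}{\|Y\|^b}\ge(2/3)^bN^{-b/4}.$$

This gives $K(x^{\otimes b})\le bn/2+O(b)$. Finally, Theorem 1 with $s=b$ and the lower bound on $K_b(x)$ give $Kg(x^{\otimes b})\ge bn/2-O(\log n)$. ∎

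**Remark 2.** Taking $s=b$ measures the value of entanglement in a description of $b\ge2$ copies. Up to logarithmic terms, it saves at most a factor $2+2/b$ over repeating one output, and this factor is attained.

### D. Doubling Is Necessary

In Theorem 2 the complexity increases from two copies onward. One might therefore suspect that the anomaly is confined to small numbers of copies. It is not.

**Theorem 3 (Doubling).** *For every $a\ge1$ there is a $c>0$ such that, for infinitely many $n$, some $n$-qubit state $x$ satisfies*

$$K(x^{\otimes a})\ge(a+c)n,\qquad K(x^{\otimes b})\le(a+o(1))n\quad\text{for all }a<b\le2a.$$

We construct a random vector that has no large correlation with any fixed tensor of order at most $a$, but has one at every order $a+1,\dots,2a$. We then perturb it to defeat the short programs for $a$ copies.

Fix $a$ and let $N\to\infty$. For a random variable $Z$ and a number $\delta$, write $Z\prec\delta$ if

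$$(\mathbf E|Z|^r)^{1/r}\le N^{o(1)}\delta\quad\text{for every fixed }r\ge1.$$

The $o(1)$ must be uniform in the deterministic tensors and operators involved. By the inequalities of Minkowski and Hölder, a bounded number of such estimates may be added or multiplied.

**Definition 2.** A random vector $w\in\mathbb C^N$ is *tame* if $\langle W|w^{\otimes j}\rangle\prec\|W\|$ for all deterministic tensors $W$ of order $j\le a$.

For tame $w$ and a deterministic operator $J$, Minkowski's inequality applied to the sum of squared coordinates gives

$$\|Jw^{\otimes j}\|\prec\|J\|\qquad(j\le a).\tag{6}$$

**The random vector.** Let $\alpha_1,\dots,\alpha_{2a}$ be indeterminates, let $\mathbb F=\mathbb Q(\alpha_1,\dots,\alpha_{2a})$, and put

$$\lambda_i=\prod_{j\ne i}(\alpha_i-\alpha_j)^{-1}.$$

These weights have two properties.

**(A)** If $g\in\mathbb F[\zeta]$ has degree at most $2a-2$, then $\sum_i\lambda_ig(\alpha_i)=0$. Indeed, by Lagrange interpolation this sum is the coefficient of $\zeta^{2a-1}$ in $g$.

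**(B)** Any $a$ of the $\lambda_i$ are simultaneously positive under some embedding of $\mathbb F$ in $\mathbb R$. To see this, map the $\alpha_i$ to algebraically independent reals so that the chosen ones are the first, third, fifth, … largest.

For a large integer $R$, let $B$ be the set of integer polynomials in the $\alpha_i$ with degree less than $R$ in each variable and coefficients of modulus at most $R$. Put $A=B^R$, regarded as a set of column vectors, and $n=\lceil\log(2a|A|)\rceil$. Label $2a|A|$ of the coordinates of $\mathbb C^N$ by the pairs $(i,u)$ with $1\le i\le2a$ and $u\in A$.

The matrices $\lambda_iuu^T$ generate a free abelian group of finite rank. Let $\chi$ be a Haar-random character of this group, and define

$$\xi_{(i,u)}=\chi(\lambda_iuu^T).$$

The remaining coordinates of $\xi$ are zero. Thus $N/2<\|\xi\|^2\le N$.

**Lemma 3.** *The vector $\xi$ is tame. Moreover, for $a<b\le2a$ there is a set $\mathcal L_b\subseteq A^b$, computable from $R,a,b$, such that:*

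1. *$|\mathcal L_b|=N^{b-a-o(1)}$;*
2. *$\prod_{i\le b}\xi_{(i,u_i)}=1$ for all $(u_1,\dots,u_b)\in\mathcal L_b$;*
3. *for each $i$, any given value of $u_i$ occurs in at most a fraction $N^{-1+o(1)}$ of $\mathcal L_b$.*

*Proof.* We bound moments by counting representations, as in Rudin's treatment of $\Lambda(p)$ sets [10]. It suffices to consider a tensor $W$ of order $j\le a$ supported on one block $(i_1,\cdot),\dots,(i_j,\cdot)$, because the number of blocks is bounded. For a positive integer $r$, put $m=jr$. Then

$$\langle W|\xi^{\otimes j}\rangle^r=\sum_U\overline{W^{\otimes r}(U)}\;\chi(U\Delta U^T).$$

Here $U$ ranges over the $R\times m$ matrices with entries in $B$, and $\Delta$ is a fixed diagonal matrix with entries among $\lambda_{i_1},\dots,\lambda_{i_j}$.

By (B), a vector $v\in\mathbb F^R$ satisfies $v^TU\Delta U^Tv=0$ exactly when $v^TU=0$. Thus $U\Delta U^T$ determines all linear relations among the rows of $U$. Given these relations, $U$ is determined by a basis of at most $m$ rows in known positions. Hence the map $U\mapsto U\Delta U^T$ is at most $|B|^{m^2}$-to-one. Orthogonality of characters and the Cauchy–Schwarz inequality give

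$$\mathbf E|\langle W|\xi^{\otimes j}\rangle|^{2r}\le|B|^{m^2}\|W\|^{2r}.$$

Since $|B|\le N^{1/R}$, the vector $\xi$ is tame.

Put $d=b-a$. Define $B'$ like $B$, but with degrees less than $R-a$ and coefficients of modulus at most $R/(a2^a)$. Then $\log|B'|=(1-o(1))\log|B|$. Let $\mathcal L_b$ consist of the tuples $(f(\alpha_1),\dots,f(\alpha_b))$, where

$$f(\zeta)=\prod_{j>b}(\zeta-\alpha_j)\cdot\sum_{e=0}^{d-1}f_e\zeta^e,\qquad f_e\in(B')^R.$$

These tuples lie in $A^b$, and any $d$ entries of a tuple determine $f$. So there are $|B'|^{Rd}$ tuples, and at most $|A|^{d-1}$ of them have a prescribed $i$th entry. This proves items 1 and 3.

Finally, $\deg f\le a-1$. By (A) we have $\sum_{i\le b}\lambda_if(\alpha_i)f(\alpha_i)^T=0$, which proves item 2. ∎

For one copy, orthogonality to the outputs of short programs was a linear condition. For $a$ copies it is a system of equations of degree $a$. The next lemma, proved in the Appendix, solves such a system approximately while preserving tameness. Put

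$$Q_k=N^{(25a^2)^{-k}}.$$

**Lemma 4 (Cancellation).** *Let $\xi$ be any tame vector and let $0\le k\le a$. For $1\le j\le k$, let $P_j$ be a deterministic orthogonal projection in $\mathrm{Sym}^j$ of rank at most $Q_k$. On an enlarged probability space there is a tame vector $y$ with*

$$\|y-\xi\|\prec\sqrt N/Q_k,\qquad\|P_jy^{\otimes j}\|\prec1/Q_k\quad(1\le j\le k).$$

*Proof of Theorem 3.* Put $Q=Q_a$. Let $P_a$ project onto the span of the symmetrizations of the $an$-qubit outputs $z_p$ with $l(p)\le\log Q$. By Kraft's inequality its rank is at most $Q$. Let $P_j=0$ for $j<a$.

Apply Lemma 4 to the vector of Lemma 3, and put $x=y/\|y\|$. With probability tending to one, $N/4\le\|y\|^2\le2N$.

For $a$ copies, use Lemma 4 on the short programs and tameness on the others:

$$\mathbf E\sum_p4^{-l(p)}|\langle z_p|y^{\otimes a}\rangle|^4\le N^{o(1)}\Big(Q^{-4}+\sum_{l(p)>\log Q}4^{-l(p)}\Big)\le N^{o(1)}/Q.$$

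With probability tending to one, the sum on the left is at most $Q^{-2/3}$. Then $2^{-l(p)}|\langle z_p|y^{\otimes a}\rangle|^2\le Q^{-1/3}$ for every $p$, so

$$K(x^{\otimes a})\ge an+\tfrac13\log Q-O(1).$$

For $b$ copies we use the state

$$T_b=|\mathcal L_b|^{-1/2}\sum_{u\in\mathcal L_b}|1,u_1\rangle\cdots|b,u_b\rangle,$$

which has a program of length $O(\log n)$. Tameness at order one, with arbitrarily high moments, gives $\|y\|_\infty\prec1$. By item 2 of Lemma 3 and telescoping, every $u\in\mathcal L_b$ satisfies

$$\Big|\prod_{i\le b}y_{(i,u_i)}-1\Big|\le(1+\|y\|_\infty)^{b-1}\sum_{i\le b}|y_{(i,u_i)}-\xi_{(i,u_i)}|.$$

By item 3 and the Cauchy–Schwarz inequality, the average of the last sum over $\mathcal L_b$ is at most $N^{-1/2+o(1)}\|y-\xi\|$. Therefore

$$|\mathcal L_b|^{-1/2}\langle T_b|y^{\otimes b}\rangle-1\prec1/Q.$$

With probability tending to one, it follows that

$$|\langle T_b|x^{\otimes b}\rangle|^2\ge\frac{|\mathcal L_b|}{4(2N)^b}=N^{-a-o(1)}.$$

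For large $R$ all these events occur together. The theorem follows with $c=\frac14(25a^2)^{-a}$. ∎

**Remark 3.** We have not optimized $c$. For $a\ge2$, the best factor in the range $a<b\le2a$ remains to be found, as does the status of (1) at $b=2a+1$.

## Appendix: Proof of the Cancellation Lemma

We split the equations of degree $k$ into a part controlled by equations of lower degree and a part whose reduced operators are all small. This follows the pattern of regularity lemmas for polynomials, such as [11]. Induction handles the first part, and a small random perturbation cancels the second. Operators on $\mathrm{Sym}^j$ are extended by zero to the full tensor power.

### A. Splitting the Equations

**Lemma 5.** *Let $P$ be an orthogonal projection in $\mathrm{Sym}^k$ of rank at most $Q$, and let $0<\theta,\beta<1$. There are positive semidefinite operators $\Lambda$ on $\mathrm{Sym}^k$ and $H_j$ on $\mathrm{Sym}^j$, $1\le j<k$, such that:*

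1. *$\Lambda\le I$, its rank is at most $Q$, and its partial trace onto $j$ factors is at most $\beta I$ for $1\le j<k$;*
2. *$\sum_j\operatorname{tr}H_j\le Q\beta^{-1}\ln(2/\theta)$;*
3. *on $\mathrm{Sym}^k$ we have $P(I-\Lambda)=J_0+J_1\sum_j(H_j\otimes I)$, where $\|J_0\|\le\sqrt{\theta Q}$ and $\|J_1\|\le\sqrt Q$.*

*Proof.* Assume $P\ne0$ and write $P=VV^*$ with $V$ an isometry. Let $\Pi$ project onto $\mathrm{Sym}^k$. On that space, define

$$H=\Pi\sum_j(H_j\otimes I)\Pi,\qquad G=(I+H)^{-1},$$

and put $D=\theta I+V^*GV$. Choose the $H_j\ge0$ to minimize

$$\ln\det D+\beta\sum_j\operatorname{tr}H_j.$$

Since $\theta I\le D\le2I$, the minimum exists. Comparison with the choice $H_j=0$ gives item 2.

Put $\Lambda=GVD^{-1}V^*G$, which has rank at most $Q$. With $C=G^{1/2}V$ we have

$$\Lambda=G^{1/2}C(\theta I+C^*C)^{-1}C^*G^{1/2}\le G\le I.$$

For a unit vector $v\in\mathrm{Sym}^j$, the derivative of the objective as $H_j$ moves in the direction $|v\rangle\langle v|$ is

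$$\beta-\operatorname{tr}\big(\Lambda(|v\rangle\langle v|\otimes I)\big).$$

This is nonnegative at the minimum, which proves item 1.

Finally, $V^*\Lambda=V^*G-\theta D^{-1}V^*G$ and $I-G=GH$. Hence

$$P(I-\Lambda)=\theta VD^{-1}C^*G^{1/2}+PGH.$$

Let $J_0$ be the first term. Its rank is at most $Q$, and its operator norm is at most $\max_{t\ge0}\theta t/(\theta+t^2)\le\sqrt\theta$. Taking $J_1=PG\Pi$ gives item 3. ∎

### B. The Perturbation

**Lemma 6.** *Let $w$ be tame, let $1\le k\le a$ and $Q>1$, and let the deterministic operator $\Lambda$ satisfy item 1 of Lemma 5 with $\beta=Q^{-10a^2}$. There is a tame $y$ with*

$$\|y-w\|\prec\sqrt N/Q^2+Q^{2a}$$

*such that, for deterministic unit tensors $W$ in $\mathrm{Sym}^j$ and $\mathrm{Sym}^k$ respectively,*

$$\langle W|y^{\otimes j}-w^{\otimes j}\rangle\prec Q^{-2}\quad(j<k),\qquad\langle W|y^{\otimes k}-(I-\Lambda)w^{\otimes k}\rangle\prec Q^{-2}.$$

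*Proof.* Put $\kappa=-\Lambda w^{\otimes k}$ and $\rho=\|\Lambda^{1/2}w^{\otimes k}\|$. By (6), $\rho\prec\sqrt Q$. We have $\|\kappa\|\le\rho$ and $|\kappa\rangle\langle\kappa|\le\rho^2\Lambda$. Consequently, if we view $\kappa$ as a matrix by splitting its indices into two nonempty groups, its operator norm is at most $\sqrt\beta\,\rho$.

Let $g_1,\dots,g_{k-1}$ be standard complex Gaussian vectors, independent of each other and of all earlier choices. Put $\eta=Q^{-2}$ and

$$v=\frac{\eta^{1-k}}{k!}\big(\langle g_1|\otimes\cdots\otimes\langle g_{k-1}|\otimes I\big)\kappa,\qquad y=w+\eta\sum_{s<k}g_s+v.$$

Since $\|v\|\prec\eta^{1-k}\sqrt Q\le Q^{2a}$, the bound on $\|y-w\|$ holds.

We use two standard facts about Gaussian variables [12, Chapters 3 and 5].

- A product of Gaussian coordinates and their conjugates is a sum over partial pairings. Each summand is the product of the covariances of the pairs times the Wick product of the unpaired variables.
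- For a homogeneous Wick polynomial of bounded degree in standard Gaussians, every fixed $L^r$ norm is at most a constant times the norm of its coefficient tensor.

Let $W\in\mathrm{Sym}^j$ be a unit tensor, where now $j\le a$, and expand $\langle W|y^{\otimes j}\rangle$ multilinearly. A term with $i$ factors $w$, $m$ factors $v$ and $e$ Gaussian factors carries the scalar $\eta^{e-(k-1)m}/(k!)^m$.

Condition on $w$ and expand this term over pairings. Altogether there are boundedly many summands. A pairing joins a factor $g_s$ in a slot of $\overline W$ to a factor $\bar g_s$ in a slot of a copy of $\kappa$. So each coefficient tensor is obtained by contracting $\overline W(w^{\otimes i},\cdot)$ with $m$ copies of $\kappa$, each along at least one index. The copies are never contracted with each other. By (6), the starting tensor has norm $\prec1$.

*Case 1: some copy of $\kappa$ keeps a free index.* Contracting that copy multiplies the norm by at most $\sqrt\beta\,\rho$, and each other copy multiplies it by at most $\rho$. The summand is therefore

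$$\prec\sqrt\beta\,Q^{a/2}\eta^{-a^2}=Q^{-3a^2+a/2}\le Q^{-2}.$$

*Case 2: all copies are fully contracted.* This includes $m=0$. The coefficient tensor is $\overline W(w^{\otimes i}\otimes\kappa^{\otimes m},\cdot)$. Since $0\le\Lambda\le I$, it has the form $Jw^{\otimes(i+km)}$ with $J$ deterministic, $\|J\|\le1$ and $i+km\le j$. By (6) its norm is $\prec1$. The exponent $e-(k-1)m$ of $\eta$ is the number of unpaired Gaussians. If it is positive, the summand is $\prec Q^{-2}$. Otherwise $j=i+km$ and the summand is $\prec1$.

This proves that $y$ is tame. For $j<k$, the only summand not shown to be $\prec Q^{-2}$ is $\langle W|w^{\otimes j}\rangle$. For $j=k$ there are in addition the $k!$ fully paired arrangements of $g_1,\dots,g_{k-1},v$. Together they contribute $\langle W|\kappa\rangle$. Both estimates follow. ∎

### C. The Induction

*Proof of Lemma 4.* For $k=0$ take $y=\xi$. For $k\ge1$, put $Q=Q_k$ and $Q'=Q_{k-1}=Q^{25a^2}$. Apply Lemma 5 to $P_k$ with $\theta=Q^{-3}$ and $\beta=Q^{-10a^2}$. Each $H_j$ has trace at most

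$$\tau=Q^{10a^2+1}\ln(2Q^3).$$

For $j<k$, let $P'_j$ project onto the span of the range of $P_j$ and the eigenvectors of $H_j$ with eigenvalue above $2\tau/Q'$. Its rank is at most $Q+Q'/2\le Q'$, and

$$\|H_j(I-P'_j)\|^2\le2\tau^2/Q'.$$

By induction there is a tame $w$ with $\|w-\xi\|\prec\sqrt N/Q'$ and $\|P'_jw^{\otimes j}\|\prec1/Q'$ for $j<k$. Using (6), we obtain

$$\|H_jw^{\otimes j}\|\prec\frac{\tau}{Q'}+\frac{\tau}{\sqrt{Q'}}\prec Q^{-3/2}.$$

Moreover,

$$\big\|J_1\big(H_jw^{\otimes j}\otimes w^{\otimes(k-j)}\big)\big\|\le\|H_jw^{\otimes j}\|\;\big\|J_1\big(I\otimes w^{\otimes(k-j)}\big)\big\|.$$

The last factor is $\prec\sqrt Q$, by (6) applied to a reshaping of $J_1$. Since $\|J_0\|\le1/Q$, item 3 of Lemma 5 gives

$$\|P_k(I-\Lambda)w^{\otimes k}\|\prec1/Q.$$

Now take $y$ from Lemma 6 and apply its estimates to an orthonormal basis of the range of each $P_j$. The additional error is $\prec\sqrt Q\cdot Q^{-2}$, so $\|P_jy^{\otimes j}\|\prec1/Q$ for all $j\le k$. Finally, $Q^{2a+1}\le\sqrt N$, and therefore $\|y-\xi\|\prec\sqrt N/Q$. ∎
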